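\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Compositional Symbolic Models with Critical and Diffusive Subnetworks]{Compositional Symbolic Models for Networks of Control Systems with Critical and Diffusive Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
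We construct networks of symbolic models that are approximately bisimilar to networks of discrete--time nonlinear control systems with bounded invariant state sets. The network is split into blocks subject to a small--gain condition, which is automatic when the blocks are connected acyclically. A block may have an incremental input--to--state stable Lyapunov function, as in a theorem of Pola, Pepe and Di Benedetto. We allow two further kinds of blocks of scalar subsystems, which need not be incrementally asymptotically stable. A \emph{critical} block satisfies a non--strict small--gain inequality, and is close to a rational linear map with positive diagonal wherever that inequality is nearly tight. A \emph{diffusive} block is a smooth monotone diffusion on an undirected graph of bounded degree. For fixed local constants and tolerances, the number of states of a local model is independent of the size and graph of a critical block, and polylogarithmic in the size of a diffusive block. On a family of networks of $N$ subsystems covered by the earlier theorem, uniform grid models of precision $\varepsilon<1/64$ need more than $3^N$ states for some subsystem. Ours need $O(1/\varepsilon)$ states for each, which is optimal.
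\end{abstract}

\maketitle

\section{Introduction}

A symbolic model replaces a control system by a finite transition system, on which verification and synthesis become problems about graphs \cite{Tab}. Incrementally stable systems have symbolic models that are approximately bisimilar to them \cite{GP,PGT}, but the size of these models is exponential in the dimension. This has motivated constructions that abstract a network one subsystem at a time. Tazaki and Imura \cite{TI} treated linear networks. Pola, Pepe and Di Benedetto \cite{PPD} treated networks of incrementally input--to--state stable ($\delta$--ISS) nonlinear systems, under a strict small--gain inequality on each strongly connected component. Later results use disturbance bisimulation \cite{MSSM}, dissipativity \cite{SGZ}, nonlinear small--gain conditions \cite{SZ}, or an incremental Lyapunov function for the whole network \cite{PPD18}. There are also extensions to infinite networks \cite{LNZ} and to interconnected transition systems \cite{BSJS}.

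The local models of \cite{PPD,PPD18,SZ,LNZ} round the dynamics to a grid, and the rounding error of each step is absorbed by the decrease of a Lyapunov function. The grid must therefore be refined as the margin in the small--gain inequality shrinks. In particular, the size--independent bounds of \cite{SZ,LNZ} rest on a margin that is uniform in the number $N$ of subsystems. In a consensus or heat conduction network with few actuated nodes, the margin may be zero, or may tend to zero exponentially in $N$.

In this paper we extend the main theorem of \cite{PPD} to networks containing \emph{critical} and \emph{diffusive} blocks, inside which no margin is required (Theorem \ref{main}). The notion of approximate bisimulation and the interconnection graph are unchanged. There are two gains. First, the network need not be incrementally asymptotically stable. Second, the local models remain small as such blocks grow. For a single block of $N$ scalar subsystems, with fixed local constants and Lipschitz dependence on the inputs, the number of states per subsystem at precision $\varepsilon$ is (Corollary \ref{cor}):
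\begin{itemize}
\item $O(\varepsilon^{-1})$ on any directed graph, if each subsystem is either a uniform contraction, or linear and nonexpansive with coefficients of a fixed denominator and a positive diagonal coefficient;
\item $O(\varepsilon^{-3})$ on any directed graph, for nonlinear averaging rules with derivatives bounded below whose expansion at consensus has a rational linear part and no quadratic part;
\item $O(\varepsilon^{-5}\log^5(2N))$ on any undirected graph of bounded degree, for smooth monotone diffusions, with no condition of rationality or on quadratic terms.
\end{itemize}
The improvement is exponential even within the hypotheses of \cite{PPD}, as Section \ref{example} shows.

Our models store their last three rounding errors and feed them back. This device is classical in digital filters \cite{HM} and sigma--delta modulation \cite{DD}, and error feedback has been applied to linear graph filters \cite{GF}. The closest results on tracking by discrete processes that we know of concern linear diffusion: the deviation is constant on $\Z^d$ \cite{CS} and on tori of fixed dimension, and polylogarithmic on hypercubes \cite{FGS}. On general graphs we control the fed--back error with an estimate for averaged operators that goes back to Foguel and Weiss \cite{FW}. Error feedback is a linear mechanism, and the main work here is to make it survive nonlinear couplings and saturation with finite memory. We do so by making the effective error of a step no larger than the nonlinear part of that step, and by constructing Lyapunov functions that absorb errors of this form. Their exponential weights follow two familiar ideas: the Hopf--Cole substitution for quadratic gradient terms, and the exponential potentials used in load balancing.

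\section{Networks of Control Systems}

We study a network $\Sigma$ of $N$ subsystems
\[
\Sigma_i:\quad x_i(t+1)=f_i(x(t),u_i(t)),\qquad x_i(t)\in\X_i\subset\R^{n_i},\quad u_i(t)\in\U_i\subset\R^{m_i},
\]
where $x=(x_1,\dots,x_N)$. The sets $\X_i$ and $\U_i$ are nonempty and bounded, with products $\X$ and $\U$, and $f_i$ maps $\X\times\U_i$ into $\X_i$. This invariance is not listed among the hypotheses of \cite{PPD}, but the proofs there use it whenever a successor is taken to be a state. We fix a directed graph $\mathcal G$ on $[1;N]$ such that $f_i$ involves only $x_i$, $u_i$ and the states of the in--neighbors of $i$. All norms are infinity norms unless indicated. The Appendix collects the remaining notation and the definitions of system, composition and approximate bisimulation.

The set $[1;N]$ is partitioned into \emph{blocks} $\V_1,\dots,\V_K$, not necessarily strongly connected. Block $k$ has $N_k$ subsystems, state $x^k$, input $u^k$ and dynamics $f^k$. Its sensitivity to outside signals will be bounded by
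\[
\Gamma_k(x,u,x',u')=\sum_{j\ne k}\sigma^k_j(\|x^j-x'^j\|)+\sigma^k(\|u^k-u'^k\|),
\]
where $\sigma^k_j$ and $\sigma^k$ are continuous, nondecreasing and zero at zero.

Let $I=[-1,1]$. Block $k$ is \emph{in port form} if $\X_i=I$ for all $i\in\V_k$ and
\[
f_i(x,u_i)=F_i(z),\qquad F_i:I^{\Nb_i\cup\{i\}}\to I .
\]
Here $\Nb_i$ consists of the other subsystems of $\V_k$ that are in--neighbors of $i$, and of finitely many further indices, the \emph{ports} of $i$. Each port belongs to one subsystem. We set $z_j=x_j$ for $j\in\V_k$ and $z_l=h_l(x,u_i)\in I$ for a port $l$ of $i$. The function $h_l$ involves only $u_i$ and in--neighbors of $i$ outside the block, and satisfies
\begin{equation}\label{port}
|h_l(x,u_i)-h_l(x',u_i')|\le\Gamma_k(x,u,x',u').
\end{equation}
Typical ports are the position of a leader or the temperature of a heater. We also regard $F_i$ as a function of the vector $z$ of all states and ports of the block.

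\section{Results}

We proceed in three steps. \textit{Step \#1} (Section \ref{s1}) defines the local symbolic models. \textit{Step \#2} (Section \ref{s2}) bounds the error in one block, given bounds on the errors in the others. \textit{Step \#3} (Section \ref{s3}) combines the blocks.

\subsection{Symbolic models for the subsystems}\label{s1}

We use two kinds of deterministic local models. The first is that of \cite{PPD}, with the rounding kept inside $\X_i$.

\begin{definition}
The \emph{plain model} of $\Sigma_i$ with parameter $\eta$ has states $[\X_i]_\eta$, labels $[\U_i]_\eta$, identity output, and transitions $\xi_i^+=[f_i(\xi,v_i)]_\eta$. Here $v_i$ is the label, and $\xi$ collects $\xi_i$ and the outputs of the in--neighbors.
\end{definition}

The second applies to a block $\V_k$ in port form. Let $q\ge1$ be an integer and $a\in(0,1/2]$. A \emph{$(q,a)$--reference} is a family of linear forms $\ell_i(z)=\sum_{l\in\Nb_i\cup\{i\}}p_{il}z_l$, $i\in\V_k$, with
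\begin{equation}\label{ref}
qp_{il}\in\Z,\qquad \sum_l|p_{il}|\le1,\qquad p_{ii}\ge a .
\end{equation}
Whenever a reference is used, we set
\[
B=\lceil50a^{-3/2}\rceil,\qquad \mu=10B\eta,\qquad J=[-1+B\eta,\,1-B\eta],
\]
and take $\eta$ such that $1/\eta$ is a positive integer and $\mu\le1$.

\begin{definition}
Let a $(q,a)$--reference and a \emph{table} $G_i:I^{\Nb_i\cup\{i\}}\to\eta\Z$ be given. The \emph{compensated model} of $\Sigma_i$ has states
\[
(\xi_i,c_1,c_2,c_3)\in(\eta\Z\cap J)\times\{0,\eta/q,\dots,(q-1)\eta/q\}^3,
\]
output $\xi_i$, and labels $v_i\in[\U_i]_\eta$. Put $\zeta_j=\xi_j$ for $j\in\V_k$. For a port $l$ of $i$, let $\zeta_l$ be $h_l(\xi,v_i)$ rounded toward zero to $\eta\Z$. The successor state is $(\sat_J(\omega-c),c,c_1,c_2)$, where
\[
\omega=\ell_i(\zeta)+G_i(\zeta)+3c_1-3c_2+c_3,\qquad c=\omega-\eta\lfloor\omega/\eta\rfloor .
\]
\end{definition}

Since $\omega\in(\eta/q)\Z$, the remainder $c$ is stored exactly and the successor is a state. The model has at most $2q^3/\eta$ states. The next result says that, up to a small offset, the linear part is executed with no rounding error. It needs no stability assumption.

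\begin{proposition}\label{shadow}
Consider any run of the compensated models of a block, from any initial states and with any outside signals. There are vectors $y(t)$ with entries in $I$, and closed intervals $J_i(t)$ with $[-1+2B\eta,1-2B\eta]\subseteq J_i(t)\subseteq I$, such that $y(0)=\zeta(0)$, $y_l(t)=\zeta_l(t)$ for ports, $\|y(t)-\zeta(t)\|\le B\eta$, and
\begin{equation}\label{ydyn}
y_i(t+1)=\sat_{J_i(t)}\big(\ell_i(y(t))+G_i(\zeta(t))\big),\qquad i\in\V_k .
\end{equation}
\end{proposition}

\begin{proof}
Let $P=(p_{ij})_{i,j\in\V_k}$. By \eqref{ref}, $P=a\,\Id+(1-a)Q$ with $\|Q\|\le1$. For $n\ge1$, let $b_j$ be the coefficient of $X^j$ in $(a+(1-a)X)^n$. Then
\[
P^n(\Id-P)=(1-a)\sum_j(b_j-b_{j-1})Q^j .
\]
The sequence $(b_j)$ is unimodal, so $\sum_j|b_j-b_{j-1}|=2\max_jb_j$. By Fourier inversion and $|\sin(r/2)|\ge|r|/\pi$ on $[-\pi,\pi]$,
\[
b_j\le\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-4a(1-a)\sin^2\tfrac r2\big)^{n/2}dr\le\sqrt{\frac{\pi}{8na(1-a)}} .
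\]
Hence $\|P^n(\Id-P)\|\le\sqrt{2/(an)}$. Since $\|P^n(\Id-P)^3\|\le\|P^{\lfloor n/3\rfloor}(\Id-P)\|^3$, we obtain
\begin{equation}\label{sum}
\sum_{n\ge0}\|P^n(\Id-P)^3\|\le3\Big(8+\sum_{n\ge1}\Big(\frac{2}{an}\Big)^{3/2}\Big)\le24+23a^{-3/2}.
\end{equation}

Let $c(t)$ be the vector of remainders computed at time $t$, and let $c(-1)$, $c(-2)$, $c(-3)$ be those stored initially. Define $\nu(0)=0$ and
\[
\nu(t+1)=P\nu(t)-\big(c(t)-3c(t-1)+3c(t-2)-c(t-3)\big).
\]
In the expansion of $\nu(t)$, the coefficient of $c(t')$ is $P^{t-4-t'}(\Id-P)^3$ for $0\le t'\le t-4$. At most six other values of $t'$ occur, each with a coefficient of norm at most $8$. By \eqref{sum} and $a\le1/2$,
\[
\|\nu(t)\|\le(72+23a^{-3/2})\eta\le B\eta .
\]
Put $y_i=\xi_i-\nu_i$ and $J_i(t)=J-\nu_i(t+1)$. At time $t$, subsystem $i$ has $\ell_i(\zeta)=\ell_i(y)+(P\nu)_i$, and therefore $\omega-c=\ell_i(y(t))+G_i(\zeta(t))+\nu_i(t+1)$. Applying $\sat_J$ and subtracting $\nu_i(t+1)$ gives \eqref{ydyn}.
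\end{proof}

The tables will encode the nonlinear part through a dead zone. Let $T(r)=0$ if $|r|\le7B\eta$, and otherwise let $T(r)$ be $r$ rounded toward zero to $\eta\Z$. The function $T$ is odd, and
\begin{equation}\label{dead}
|r-r'|\le3B\eta\quad\Longrightarrow\quad|T(r)-r'|\le\min\{|r'|,\mu\}.
\end{equation}
Indeed, if $|r|\le7B\eta$ then $|T(r)-r'|=|r'|\le10B\eta$. Otherwise $|T(r)-r'|\le4B\eta\le|r'|$.

\subsection{Symbolic models for blocks of interconnected subsystems}\label{s2}

We introduce three kinds of blocks, each with a function $\beta_k$ that measures the outside error it tolerates. The constants in their definitions may depend on the block. Throughout this subsection, $e\in(0,1]^K$ is a vector of precisions such that
\begin{equation}\label{sg}
\theta_k:=\beta_k(e_k)-E_k>0\quad\text{for all }k,\qquad\text{where } E_k=\sum_{j\ne k}\sigma^k_j(e_j).
\end{equation}

Suppose each block $k$ has been given plain or compensated models with parameter $\eta_k$. Take an infinite run $x(t),u(t)$ of $\Sigma$ and an infinite run of the composed models, with outputs $\xi(t)$ and labels $v(t)$. We call the two runs \emph{paired} if, for every $k$:
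\begin{itemize}
\item $\|u^k(t)-v^k(t)\|\le\eta_k$ for all $t$;
\item $\|x^k(0)-\xi^k(0)\|$ is at most $\eta_k$ for plain models, and at most $B\eta_k$ for compensated ones.
\end{itemize}
Our aim is the following guarantee.

\smallskip\noindent
(G$_k$) For all paired runs and all $t\ge0$: if $\|x^j(t')-\xi^j(t')\|\le e_j$ for all $j\ne k$ and $t'<t$, then $\|x^k(t)-\xi^k(t)\|\le e_k$.
\smallskip

In each proof of (G$_k$) we fix such runs and such a time $t$, and write $\eta=\eta_k$.

\begin{definition}
Block $k$ is \emph{stable} if there are $\alpha,\rho\in\mathcal K_\infty$ and a function $V$ of two block states, zero on the diagonal and $L$--Lipschitz in its second argument, such that $V(x^k,x'^k)\ge\alpha(\|x^k-x'^k\|)$ and
\[
V(f^k(x,u),f^k(x',u'))\le(\Id-\rho)(V(x^k,x'^k))+\Gamma_k(x,u,x',u')
\]
for all $x,x'\in\X$ and $u,u'\in\U$. We set $\beta_k(e_k)=\min_{0\le r\le\alpha(e_k)}(\alpha(e_k)-r+\rho(r))$, which is positive.
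\end{definition}

For these blocks the argument is that of \cite{PGT,PPD}.

\begin{proposition}\label{pS}
In a stable block, plain models with $L\eta+\sigma^k(\eta)\le\theta_k$ satisfy {\rm(G$_k$)}.
\end{proposition}

\begin{proof}
Initially $V(x^k,\xi^k)\le L\eta\le\beta_k(e_k)\le\alpha(e_k)$. If $V(x^k,\xi^k)\le\alpha(e_k)$ at a time $t'<t$, then its next value is at most $\alpha(e_k)-\beta_k(e_k)+E_k+\sigma^k(\eta)+L\eta\le\alpha(e_k)$.
\end{proof}

For blocks in port form we put $s=E_k+\theta_k/2$ and require
\begin{equation}\label{eta}
\sigma^k(\eta)+\eta\le\theta_k/2 .
\end{equation}
Let $z(t')$ be the vector of concrete states and ports, and let $y(t')$ be given by Proposition \ref{shadow}. By \eqref{port} and \eqref{eta},
\begin{equation}\label{porterr}
|z_l(t')-y_l(t')|\le s\qquad\text{for all ports $l$ and all }t'<t .
\end{equation}

\begin{definition}
A block in port form is \emph{critical} if there are a $(q,a)$--reference, a number $\bar w\in[1,2]$, a $1$--Lipschitz weight $w:I\to[1,\bar w]$, functions $d_i\ge0$, and a function $\delta:(0,1]\to(0,1]$ with the following properties. For all $i\in\V_k$, all $r\in(0,1]$, and all $y,z$ with entries in $I$:
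\begin{itemize}
\item[(C1)] if $|z_l-y_l|\le r\,w(y_l)$ for all $l\in\Nb_i\cup\{i\}$, then
\[
|F_i(z)-F_i(y)|\le r\big(w(F_i(y))-d_i(y)\big);
\]
\item[(C2)] if $d_i(y)<\delta(r)$, then $|F_i(y)-\ell_i(y)|\le r\,d_i(y)$.
\end{itemize}
We set $\beta_k(e_k)=e_k/\bar w$.
\end{definition}

Condition (C1) is a small--gain inequality for the local Lyapunov functions $|x_i-y_i|/w(y_i)$. Its margin $d_i$ may vanish, even identically. Condition (C2) asks that the nonlinearity vanish faster than the margin. It imposes nothing on a subsystem whose margin is everywhere at least $\sup\delta$.

\begin{proposition}\label{pC}
In a critical block, let $\eta$ satisfy \eqref{eta} and
\[
\mu\le\min\{\theta_k/2,\ (s/2)\,\delta(s/2)\}.
\]
Then the compensated models with $G_i=T\circ(F_i-\ell_i)$ satisfy {\rm(G$_k$)}.
\end{proposition}

\begin{proof}
Note that $\mu\le s\le1$. We show that $|x_i-y_i|\le s\,w(y_i)$ for all $i\in\V_k$ up to time $t$. This holds at time $0$. Suppose it holds at a time $t'<t$. By \eqref{porterr}, the premise of (C1) then holds with $r=s$.

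Put $g_i=F_i-\ell_i$. Condition (C1) with $r=B\eta$, together with \eqref{ref}, gives $|g_i(\zeta)-g_i(y)|\le3B\eta$. By \eqref{dead},
\[
\ell_i(y)+G_i(\zeta)=F_i(y)+\Delta,\qquad|\Delta|\le\min\{|g_i(y)|,\mu\}\le\tfrac s2d_i(y).
\]
The last inequality follows from (C2) if $d_i(y)<\delta(s/2)$, and from the choice of $\mu$ otherwise. Let $y'=\sat_I(F_i(y)+\Delta)$. Since $F_i(y)\in I$, we have $|y'-F_i(y)|\le\frac s2d_i(y)$. By (C1) and the Lipschitz property of $w$, the next concrete state satisfies
\[
|x_i^+-y'|\le s\,w(F_i(y))-\tfrac s2d_i(y)\le s\,w(y').
\]
By \eqref{ydyn}, $y_i^+=\sat_{J_i(t')}(y')$. If $y_i^+=y'$, we are done. Suppose $y_i^+<y'$; the other case is symmetric. If $x_i^+\ge y_i^+$, both points lie in $[1-2B\eta,1]$, so their distance is at most $s\le s\,w(y_i^+)$. If $x_i^+<y_i^+$, then
\[
y_i^+-x_i^+\le s\,w(y')-(y'-y_i^+)\le s\,w(y_i^+).
\]
This completes the induction. Finally, $|x_i(t)-\xi_i(t)|\le\bar ws+B\eta\le\bar w(E_k+\theta_k)=e_k$.
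\end{proof}

A nonlinear averaging rule has no margin for the weight $w\equiv1$, because it commutes with translations. A concave weight creates a margin wherever the arguments disagree.

\begin{proposition}\label{avg}
Let $q\ge1$ be an integer, $a\in(0,1/2]$ and $L\ge1$. Suppose that each $F_i$ in a block in port form is $C^1$ and that, on $I^{\Nb_i\cup\{i\}}$:
\begin{itemize}
\item[(i)] $F_i(c,\dots,c)=c$, and $\nabla F_i$ has entries at least $a$ with sum $1$;
\item[(ii)] $\|\nabla F_i(z)-p_i\|_1\le L\osc(z)^2$, for a vector $p_i$ with $qp_i$ integral.
\end{itemize}
Then, for every $\bar w\in(1,2]$, the block is critical with $\delta(r)=c_1r^2$, where $c_1>0$ depends only on $a$, $L$ and $\bar w$.
\end{proposition}

\begin{proof}
We drop the index $i$. Since $p=\nabla F(0)$, the form $\ell(z)=p\cdot z$ satisfies \eqref{ref}. Put
\[
o_0=\frac{a^3}{40L},\qquad M=\frac{2\log(1/a)}{a\,o_0}\ge1,\qquad w(r)=\bar w-\frac{\bar w-1}{M}\exp(M(r-1)).
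\]
Then $w$ is $1$--Lipschitz on $I$, with values in $[1,\bar w]$.

Fix $y$, and let $o=\osc(y)$ and $y_{\max}=\max_ly_l$. Integrate $\nabla F$ along the segment from the constant vector $\min_ly_l$ to $y$. This gives $F(y)=A'\cdot y$, where $A'$ is a probability vector with entries at least $a$ and $\|A'-p\|_1\le Lo^2$. Hence
\begin{equation}\label{cubic}
|F(y)-p\cdot y|\le Lo^3,\qquad F(y)\le y_{\max}-ao .
\end{equation}

Let $z$ satisfy the premise of (C1). Then $z$ lies between the vectors $z^\pm$ with entries $\sat_I(y_l\pm r\,w(y_l))$, and both have oscillation at most $2o$. Use the monotonicity of $F$, and integrate $\nabla F$ from $y$ to $z^+$ or $z^-$. We get
\[
|F(z)-F(y)|\le r\sum_lA_l\,w(y_l)
\]
for a probability vector $A$ with entries at least $a$ and $\|A-p\|_1\le4Lo^2$.

The function $\Phi(m)=m^{-1}\log\sum_lA_l\exp(my_l)$ is nondecreasing for $m>0$, by the power mean inequality. We claim that
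\begin{equation}\label{soft}
\Phi(M)\ge F(y)+a^3o^2/8 .
\end{equation}
If $o>o_0$, then $\Phi(M)\ge y_{\max}-\log(1/a)/M\ge F(y)+ao/2$, which suffices because $o\le2$. If $o\le o_0$, put $\bar y=A\cdot y$. Then $y_{\max}-\bar y\ge ao$ and $|\bar y-F(y)|\le5Lo^3\le a^3o^2/8$. The inequality $\exp(b)\ge1+b+\max\{b,0\}^2/2$ gives
\[
\Phi(M)\ge\Phi(1)\ge\bar y+\log(1+a^3o^2/2)\ge\bar y+a^3o^2/4,
\]
and \eqref{soft} follows.

By \eqref{soft} and $F(y)\ge-1$,
\[
\sum_lA_l\,w(y_l)=w(\Phi(M))\le w(F(y))-c_0o^2,\qquad c_0=(\bar w-1)\exp(-2M)\,a^3/8 .
\]
Thus (C1) holds with $d(y)=c_0o^2$. If $d(y)<c_0^3r^2/L^2$, then $Lo\le c_0r$, and \eqref{cubic} gives (C2). So $c_1=c_0^3/L^2$ works.
\end{proof}

On undirected graphs we can allow arbitrary real slopes and quadratic terms.

\begin{definition}
A block in port form is \emph{diffusive} if there are $a\in(0,1/2]$ and $D,L\ge1$ such that, for all $i\in\V_k$, we have $\card\Nb_i\le D$ and
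\[
F_i(z)=z_i+\sum_{l\in\Nb_i}\varphi_{il}(z_l-z_i),
\]
where:
\begin{itemize}
\item[(D1)] $\varphi_{il}\in C^1([-2,2])$, $\varphi_{il}(0)=0$, $a\le D\varphi_{il}'\le1/2$, and $\varphi_{il}'$ is $L$--Lipschitz;
\item[(D2)] if $j\in\Nb_i\cap\V_k$, then $i\in\Nb_j$ and $\varphi_{ji}(r)=-\varphi_{ij}(-r)$.
\end{itemize}
We set $\beta_k(e_k)=e_k$.
\end{definition}

The analysis uses the function
\[
\psi(b,y)=\exp(b)(1+\kappa y^2),\qquad\kappa=a^2/32 .
\]
It is convex on $\R\times I$, since its Hessian has positive diagonal and determinant $2\kappa\exp(2b)(1-\kappa y^2)$. The following lemma describes its decrease along one edge.

\begin{lemma}\label{edge}
Let $|\bar y|+|\upsilon|\le1$, $|\upsilon'|\le(1-a)|\upsilon|$ and $|\tau'|\le(1-a)|\tau|+a^2|\upsilon|/16$. For $\bar b\in\R$, put $\Psi(\tau,\upsilon)=\psi(\bar b+\tau,\bar y+\upsilon)+\psi(\bar b-\tau,\bar y-\upsilon)$. Then
\[
\Psi(\tau',\upsilon')\le\Psi(\tau,\upsilon)-\frac a4\Big(\exp\frac{\bar b+\tau}2-\exp\frac{\bar b-\tau}2\Big)^2 .
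\]
\end{lemma}

\begin{proof}
With $C=1+\kappa\bar y^2$ and $Q=C(\cosh\tau-1)+\kappa\upsilon^2\cosh\tau$, we have
\[
\Psi(\tau,\upsilon)=2\exp(\bar b)\,(C+Q+2\kappa\bar y\upsilon\sinh\tau).
\]
Since $\sinh^2\tau\le2\cosh\tau\,(\cosh\tau-1)$,
\[
|2\kappa\bar y\upsilon\sinh\tau|\le\frac a4\kappa\upsilon^2\cosh\tau+\frac{8\kappa}a(\cosh\tau-1)\le\frac a4Q .
\]
The same bound holds at $(\tau',\upsilon')$, with the corresponding quantity $Q'$. By convexity of $\cosh$, and since $\cosh r-1\le r^2$ for $|r|\le1$,
\[
\cosh\tau'-1\le(1-a)(\cosh\tau-1)+a\Big(\frac{a\upsilon}{16}\Big)^2=(1-a)(\cosh\tau-1)+\frac{a\kappa\upsilon^2}8 .
\]
Hence $Q'\le(1-a)Q+(C+\kappa)a\kappa\upsilon^2/8\le(1-3a/4)Q$. It follows that
\[
\frac{\Psi(\tau,\upsilon)-\Psi(\tau',\upsilon')}{2\exp(\bar b)}\ge\Big(1-\frac a4\Big)Q-\Big(1+\frac a4\Big)Q'\ge\frac a4Q\ge\frac a4(\cosh\tau-1),
\]
which is the claim.
\end{proof}

\begin{proposition}\label{pD}
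In a diffusive block, put
\[
\lambda=\frac4{\theta_k}\log\frac{72DN_k^3}a,\qquad\gamma=\frac{a^2}{32D\lambda},\qquad q=\lceil2/\gamma\rceil,
\]
and let $\eta$ satisfy \eqref{eta} and $\mu\le\gamma^2/(4L)$. For $l\in\Nb_i$, let $p_{il}=\lfloor q\varphi_{il}'(0)\rfloor/q$ and $g_{il}(r)=\varphi_{il}(r)-p_{il}r$, and let $p_{ii}=1-\sum_{l\in\Nb_i}p_{il}$. Then the compensated models with this reference and with
\[
G_i(\zeta)=\sum_{l\in\Nb_i}T\big(g_{il}(\zeta_l-\zeta_i)\big)
\]
satisfy {\rm(G$_k$)}.
\end{proposition}

\begin{proof}
The $p_{il}$ are nonnegative and $p_{ii}\ge1/2$, so \eqref{ref} holds. Also $\lambda\ge1$ and $\mu\le1/\lambda\le\theta_k/4\le s$.

\emph{Errors in the fluxes.} We have
\[
\ell_i(y)+G_i(\zeta)=y_i+\sum_{l\in\Nb_i}\big(\varphi_{il}(y_l-y_i)+\Delta_{il}\big),
\]
where $\Delta_{il}=T(g_{il}(\zeta_l-\zeta_i))-g_{il}(y_l-y_i)$. By (D2) and the oddness of $T$, $\Delta_{ji}=-\Delta_{ij}$ inside the block. By (D1), $g_{il}$ is $\frac12$--Lipschitz and $|g_{il}(r)|\le|r|/q+Lr^2/2$. Apply \eqref{dead}, treating separately the cases where $|y_l-y_i|$ is at most or exceeds $\sqrt{\mu/L}$. This gives
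\begin{equation}\label{rel}
|\Delta_{il}|\le\big(1/q+\sqrt{L\mu}\big)|y_l-y_i|\le\gamma|y_l-y_i| .
\end{equation}

\emph{One step of a potential.} For subsystems and ports alike, put $b_l=\lambda(y_l-z_l-s)$ and $Z_l=(b_l,y_l)$. Then $b_i\le0$ for subsystems at time $0$, and by \eqref{porterr} $b_l\le0$ for ports at all times before $t$. Regard each pair $\{i,l\}$ with $l\in\Nb_i$ as an undirected edge, and fix a connected component. Summing over its subsystems and over its edges respectively, define
\[
W=\sum_i\psi(Z_i),\qquad \mathcal H=\sum_{\{i,l\}}\big(\exp(b_i/2)-\exp(b_l/2)\big)^2,\qquad W^-=W-\frac a{4D}\mathcal H .
\]
Consider a step from a time before $t$. Before saturation, $Z_i$ moves to $\hat Z_i=Z_i+\sum_{l\in\Nb_i}R_{il}$, where
\[
R_{il}=\Big(\lambda\big(\varphi_{il}(y_l-y_i)+\Delta_{il}-\varphi_{il}(z_l-z_i)\big),\ \varphi_{il}(y_l-y_i)+\Delta_{il}\Big).
\]
Put $(\tau,\upsilon)=(Z_l-Z_i)/2$ and $(\tau',\upsilon')=(\tau,\upsilon)-DR_{il}$. By (D1) and the mean value theorem, there are $A,A'\in[a,1/2]$ with
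\[
\tau'=(1-2A)\tau-\lambda D\Delta_{il},\qquad\upsilon'=(1-2A')\upsilon-D\Delta_{il}.
\]
By \eqref{rel}, $D|\Delta_{il}|\le\lambda D|\Delta_{il}|\le a^2|\upsilon|/16$. So Lemma \ref{edge} applies at the midpoint of $Z_i$ and $Z_l$:
\begin{multline}\label{two}
\psi(Z_i+DR_{il})+\psi(Z_l-DR_{il})\\
\le\psi(Z_i)+\psi(Z_l)-\frac a4\big(\exp(b_i/2)-\exp(b_l/2)\big)^2 .
\end{multline}
The points $Z_i+DR_{il}$ lie in $\R\times I$, and $\card\Nb_i\le D$. Convexity therefore gives
\[
\psi(\hat Z_i)\le\psi(Z_i)+\frac1D\sum_{l\in\Nb_i}\big(\psi(Z_i+DR_{il})-\psi(Z_i)\big).
\]
Sum this over $i$. On an edge between two subsystems, use $R_{ji}=-R_{ij}$ and \eqref{two}. On an edge to a port $l$, use \eqref{two}, $\psi\ge0$ and $\psi(Z_l)\le2$. We find that $\sum_i\psi(\hat Z_i)$ is at most $W^-$ if the component has no port, and at most $W^-+2N_k$ in any case.

If saturation lowers $y_i$, it lowers both $b_i$ and $y_i^2$, and hence $\psi$. If it raises $y_i$, the new value is at most $-1+2B\eta$, so the new point has $b_i\le0$ and $\psi\le2$. Call a time \emph{anchored} if the component has a port, or if one of its subsystems has $b_i\le0$ at that time. We have shown that, for $1\le t'\le t$,
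\begin{equation}\label{W}
W(t')\le W^-(t'-1)+\begin{cases}4N_k&\text{if $t'$ is anchored,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{The potential stays bounded.} At an anchored time $t'<t$, every subsystem of the component is joined by at most $N_k$ edges to an index $l$ with $b_l\le0$. By the Cauchy--Schwarz inequality, $\exp(b_i/2)\le1+\sqrt{N_k\mathcal H}$, and so $W\le4N_k+4N_k^2\mathcal H$.

Let $1\le t'<t$. If $t'$ is not anchored, or if $\mathcal H(t')\ge16DN_k/a$, then \eqref{W} gives $W^-(t')\le W^-(t'-1)$. In the remaining case,
\[
W^-(t')\le W(t')\le4N_k+64DN_k^3/a .
\]
Since $W(0)\le2N_k$, this last bound holds for $W^-$ at all times before $t$. By \eqref{W}, $W(t)\le72DN_k^3/a$, and this is also true when $t=0$.

As $\exp(b_i)\le W$, we conclude that $y_i(t)-x_i(t)\le s+\theta_k/4$. Now change the signs of $z$, $y$, $\Delta_{il}$ and $J_i$, and replace $\varphi_{il}(r)$ by $-\varphi_{il}(-r)$. All properties used above are preserved, so $x_i(t)-y_i(t)$ obeys the same bound. Hence $|x_i(t)-\xi_i(t)|\le s+\theta_k/4+B\eta\le e_k$.
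\end{proof}

\subsection{Symbolic models for the whole network}\label{s3}

Let $S(\Sigma)$ be the system with states $\X$, inputs $\U$, identity output, and the transitions of $\Sigma$. We can now state the main result.

\begin{theorem}\label{main}
Suppose that every block of $\Sigma$ is stable, critical or diffusive. Let $\varepsilon\in(0,1]$, and let $e\in(0,\varepsilon]^K$ satisfy \eqref{sg}. Such a vector exists for every $\varepsilon$ if the blocks can be ordered so that $\sigma^k_j=0$ for $j>k$. Let $S_i$ be the local models of Propositions \ref{pS}, \ref{pC} and \ref{pD}. Then $\mathcal S(\{S_i\}_{i\in[1;N]})$ is approximately bisimilar to $S(\Sigma)$ with precision $\varepsilon$. Moreover, the parameters can be chosen so that:
\begin{itemize}
\item[(i)] in a critical block, the number of states of $S_i$ is bounded in terms of $e_k$, $\theta_k$ and $q,a,\bar w,\delta,\sigma^k$ alone, whatever the size and graph of the block;
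\item[(ii)] in a diffusive block with $\sigma^k$ linear, $S_i$ has $O(\theta_k^{-5}\log^5(2N_k))$ states, with a constant depending only on $a,D,L,\sigma^k$.
\end{itemize}
\end{theorem}

\begin{proof}
In the ordered case, take $e_K=\varepsilon$. For $j=K-1,\dots,1$, choose $e_j\in(0,\varepsilon]$ so small that $\sigma^k_j(e_j)<\beta_k(e_k)/K$ for all $k>j$. Then \eqref{sg} holds.

Now let $e$ satisfy \eqref{sg}. All guarantees (G$_k$) hold. By induction on $t$, paired runs satisfy $\|x^k(t)-\xi^k(t)\|\le e_k\le\varepsilon$ for all $k$ and $t$.

Let $\mathcal R$ consist of the pairs $(x,\chi)$ of a concrete state and a composed state that occur at the same time in some paired runs. Related states have outputs within $\varepsilon$. Given $(x,\chi)\in\mathcal R$, answer an input $u$ by the label $v$ with $v_i=[u_i]_{\eta_k}$ for $i\in\V_k$, and answer a label $v$ by $u=v$. Neither system blocks, so continuing both runs with these inputs yields paired runs. Thus the successors are related.

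Every $x\in\X$ starts a pair of paired runs, with a composed state whose local outputs are nearest to the $x_i$. Every composed state $\chi$, whatever its stored remainders, starts such a pair with $x=H(\chi)\in\X$. Hence $\mathcal R$ covers both state sets.

Finally, a compensated model has at most $2q^3/\eta_k$ states; take $\eta_k$ as large as allowed. In Proposition \ref{pC} we have $s=e_k/\bar w-\theta_k/2$, so the constraints involve only the quantities listed in (i). In Proposition \ref{pD} with $\sigma^k$ linear, $q=O(\lambda)$ and $1/\eta_k=O(\lambda^2)$, which gives (ii).
\end{proof}

The existence statement of \cite[Theorem 3.4]{PPD} is the case in which all blocks are stable and are connected acyclically. Indeed, under the hypotheses of that theorem, \cite[Theorem 3.3]{PPD} shows that each strongly connected component has a $\delta$--ISS Lyapunov function, which is a positive combination of locally Lipschitz functions. Each component is therefore a stable block. Its gains from components that do not feed it can be set to zero, and the components form an acyclic graph.

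Theorem \ref{main} also allows cycles among blocks. If $\beta_k$ and $\sigma^k_j$ are linear, the Perron--Frobenius theorem shows that \eqref{sg} is solvable exactly when the $K\times K$ matrix of ratios $\sigma^k_j/\beta_k$, with zero diagonal, has spectral radius below one. An entire critical or diffusive block counts as one node in this test.

\begin{corollary}\label{cor}
Suppose that $\Sigma$ is a single block in port form, with $\sigma^1$ linear. For every $\varepsilon\in(0,1]$ there is a network of symbolic models on $\mathcal G$ that is approximately bisimilar to $S(\Sigma)$ with precision $\varepsilon$, in which each local model has:
\begin{itemize}
\item[(i)] $O(\varepsilon^{-1})$ states, if each $F_i$ is either a linear form satisfying \eqref{ref} or a $(1-\delta_0)$--Lipschitz function, where $\delta_0\in(0,1]$;
\item[(ii)] $O(\varepsilon^{-3})$ states, under the hypotheses of Proposition \ref{avg};
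\item[(iii)] $O(\varepsilon^{-5}\log^5(2N))$ states, if the block is diffusive.
\end{itemize}
The implied constants depend only on $\sigma^1$ and on those of $q,a,\delta_0,D,L$ that appear in the respective hypothesis. The order in {\rm(i)} is optimal.
\end{corollary}

\begin{proof}
Take $e_1=\varepsilon$, so that $E_1=0$. For (i), use $w\equiv\bar w=1$ and $\delta\equiv\delta_0$. Take $d_i\equiv0$ and $\ell_i=F_i$ for the linear subsystems, and $d_i\equiv\delta_0$ and $\ell_i(z)=z_i$ for the others. The constraint of Proposition \ref{pC} becomes $\mu\le\delta_0\varepsilon/4$. For (ii), take $\bar w=2$; the constraint becomes $\mu\le c_1(\varepsilon/8)^3$. Part (iii) is Theorem \ref{main}(ii). In any approximately bisimilar network, every point of $I$ is within $\varepsilon$ of an output of $S_i$, so $S_i$ has at least $1/\varepsilon$ states.
\end{proof}

Suppose in addition that the in--degrees are bounded and that all subsystems have the same input set. At fixed precision, the local models then have $O(N)$ transitions in total in cases (i) and (ii), and $N$ times a power of $\log(2N)$ in case (iii).

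Some dependence on $q$ is unavoidable. For $x^+=(1-1/q)x$ on $I$, the run from $1$ stays at least $1/2$ for $t\le q/2$. A bisimilar model with at most $q/2$ states repeats a state while following this run. It therefore has an infinite run with outputs at least $1/2-\varepsilon$. All concrete runs tend to $0$, so $\varepsilon\ge1/4$.

\section{Academic examples}\label{example}

For $N\ge2$, consider
\begin{equation}\label{ex}
x_i(t+1)=\tfrac18x_{i-1}(t)+\tfrac18x_i(t)+\tfrac34x_N(t),\qquad i\in[1;N],
\end{equation}
where $\X_i=\U_i=I$ and $x_0$ stands for $u_1$. The other inputs have no effect.

This network satisfies the hypotheses of \cite[Theorem 3.4]{PPD} with $V_i=|x_i-x_i'|$. Its graph is strongly connected. Its gain matrix, denoted $A^{-1}C$ there, is nonnegative and irreducible, and all its row sums are $1$ except the first, which is $6/7$. The spectral radius is therefore below one.

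Nevertheless, uniform grid models of \eqref{ex} must be exponentially large. The next statement covers upward rounding as in \cite{PPD}, rounding to a nearest point as in \cite{PPD18}, and models allowing all grid points within one step of $f_i$ as in \cite{LNZ}.

\begin{proposition}
For the network \eqref{ex}, let $S_i$ have states $\eta(i)\Z\cap I$ and identity output. Suppose that, whenever $f_i\le0$, it has a transition to $f_i$ rounded upward or to a nearest state. Suppose also that $S_1$ has a label $v\in[-1,-1/2]$. If the composition is approximately bisimilar to $S(\Sigma)$ with precision $\varepsilon<1/64$, then $\eta(N)\le3^{-N}$. In particular, $S_N$ has more than $2\cdot3^N$ states.
\end{proposition}

\begin{proof}
Every point of $I$ is within $\varepsilon$ of a state of $S_1$, so $\eta(1)\le2\varepsilon$. Both roundings send $r\in[-1,0]$ to a point of $[2r,0]$ that is at most $r+\eta(i)$.

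Assume $\eta(N)>3^{-N}$, and follow these transitions from $\xi=0$ with the constant label $v$. We claim that $-3^{-i}\le\xi_i\le0$ for all $i$ at all times. These bounds force $\xi_N=0$. They then give
\[
0\ge f_i\ge-(3^{-(i-1)}+3^{-i})/8=-3^{-i}/2,
\]
so they persist after rounding. Thus $\xi_N(t)=0$ for all $t$, while $\xi_1(t)\le-1/16+2\varepsilon$ for $t\ge1$.

By bisimilarity, some concrete run has $x_N(t)\ge-\varepsilon$ and $x_1(t)\le c:=-1/16+3\varepsilon$ for all $t\ge1$. The vector $\tilde x=(x_i-c)_{i\ge2}$ then satisfies $\tilde x(t+1)\le\tilde P\tilde x(t)$ for $t\ge1$, where $\tilde P$ is the matrix of \eqref{ex} restricted to the indices $i\ge2$. This matrix is substochastic, row $2$ has sum less than one, and every index leads to $2$. Hence $\tilde P^t\to0$ and $\limsup_tx_N(t)\le c$. So $-\varepsilon\le c$, contradicting $\varepsilon<1/64$.
\end{proof}

We now apply the three steps of Section 3 to \eqref{ex}.

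\noindent\textit{Step \#1:} The dynamics is its own reference, with $q=8$ and $a=1/8$, so $B=1132$. The only port is $u_1$, and $\sigma^1=\Id$.

\noindent\textit{Step \#2:} The network is one critical block, with $w\equiv1$, $d_i\equiv0$ and $\delta\equiv1$. Proposition \ref{pC} allows $1/\eta=\lceil40B/\varepsilon\rceil$.

\noindent\textit{Step \#3:} Theorem \ref{main} gives precision $\varepsilon$ with at most $1024\lceil45280/\varepsilon\rceil$ states per subsystem. For $\varepsilon=0.01$ this is less than $5\cdot10^9$, for every $N$. The grid model of $\Sigma_N$ exceeds that number from $N=20$ on, and has more than $10^{48}$ states when $N=100$.

For a nonlinear example, take the Kuramoto--type network
\[
x_i(t+1)=x_i(t)+\frac1D\sum_{l\in\Nb_i}k_{il}\sin\frac{z_l(t)-x_i(t)}2,\qquad\card\Nb_i\le D,
\]
where $D$ is a positive integer, $\X_i=\U_i=I$, and any subset of the subsystems has a port $z_l=u_i$. If all $k_{il}=1$, Proposition \ref{avg} applies on every directed graph, with $q=2D$, $a=1/(4D)$ and $L=1$. Then $O(\varepsilon^{-3})$ states per subsystem suffice. If the graph is undirected and the $k_{il}\in[1/2,1]$ are arbitrary symmetric reals, the block is diffusive with $a=1/8$ and $L=1$. Then $O(\varepsilon^{-5}\log^5(2N))$ states suffice.

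If some group of subsystems has no ports and no in--neighbors outside itself, it can rest at any common value. The network is then not incrementally asymptotically stable, and neither \cite{PPD} nor \cite{PPD18} applies. The bounds above are unaffected.

\section{Conclusions}

We have shown that approximately bisimilar networks of symbolic models do not require a small--gain margin inside critical or diffusive blocks. The local models there have size independent of, or polylogarithmic in, the number of subsystems. For general stable blocks we keep the existing models and claim no reduction. Our constants are large, especially in Proposition \ref{avg}, and we do not claim that the exponents $3$ and $5$ are optimal. We leave open whether the logarithm is needed for diffusive blocks, and whether comparable bounds hold for arbitrary real coefficients on directed graphs.

\section{Appendix}

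\subsection{Notation}

We write $[1;N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is the infinity norm or the matrix norm it induces, and $\|\cdot\|_1$ is the sum of absolute values. For a vector $z$, $\osc(z)=\max_lz_l-\min_lz_l$. For a closed interval $J$, $\sat_J(r)$ is the point of $J$ nearest to $r$. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.

For a nonempty bounded set $Z\subset\R^n$ and $\eta>0$, we fix a finite subset $[Z]_\eta\subseteq Z$ and a map $z\mapsto[z]_\eta$ from $Z$ to it with $\|z-[z]_\eta\|\le\eta$. Any such choice may be used. In particular one may take $\eta\Z^n\cap Z$ when it is fine enough.

\subsection{Systems, composition and approximate bisimulation}

A \emph{system} \cite{Tab} is a tuple $S=(X,U,\to,Y,H)$ of states, inputs, a transition relation in $X\times U\times X$, outputs, and an output map $H:X\to Y$. It is \emph{symbolic} when $X$ and $U$ are finite.

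\begin{definition}
For $i\in[1;N]$, let $S_i$ have states $X_i$ and output map $H_i:X_i\to\X_i$. Let its inputs consist of a label $v_i\in U_i$ and an element of $H_j(X_j)$ for each in--neighbor $j$ of $i$ in $\mathcal G$. The \emph{composition} $\mathcal S(\{S_i\}_{i\in[1;N]})$ has states $\prod_iX_i$, inputs $\prod_iU_i$, and output $H(\chi)=(H_i(\chi_i))_i\in\X$. It moves from $\chi$ to $\chi^+$ under $v$ when every $S_i$ moves from $\chi_i$ to $\chi_i^+$ under $v_i$ and the outputs $H_j(\chi_j)$ of its in--neighbors.
\end{definition}

For identity output maps this is the composition of \cite{PPD}, with unused arguments omitted.

\begin{definition}[\cite{GP,PPD}]
Let $S^1$ and $S^2$ have outputs in $\X$. They are \emph{approximately bisimilar with precision $\varepsilon$} if there is a relation $\mathcal R\subseteq X^1\times X^2$ that projects onto both $X^1$ and $X^2$ and has the following properties. Related states have outputs at distance at most $\varepsilon$. Each transition from either of two related states can be matched by a transition from the other, so that the successors are related.
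\end{definition}

\end{document}
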